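# Monotone $k$-Submodular Maximization with Size Constraints: Better Ratios in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Yoshida showed that greedy selection maximizes a monotone $k$-submodular function within a factor of $1/2$ under a total size constraint, and $1/3$ under individual size constraints. Their algorithms need one round of function evaluations per selected element. We reduce the number of rounds to $O(\log(kn))$, where $n$ is the domain size, keep the number of evaluations almost linear, and improve both ratios. For the total size constraint we obtain $\min\{1-1/\mathrm e,\,k/(2k-1)\}-\epsilon$, which is optimal for every fixed $k$. For individual size constraints we obtain $3/8$ in general, and $1/2-\epsilon$ if $k$ is fixed or all budgets are large. For fixed $k$, the number of rounds is optimal up to a factor of $O(\log\log n)$.

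## 1 Introduction

Many allocation problems ask for $k$ disjoint subsets of an $n$-element set $V$. Examples include choosing seeds for $k$ topics in a social network and choosing sites for $k$ kinds of sensors. A solution gives each selected element one of $k$ labels. The objective is *monotone $k$-submodular* if the gain from giving a new element a label is nonnegative and can only shrink as other elements are labeled.

Ohsaka and Yoshida [12] studied two constraints. The *total size constraint* allows $B$ labeled elements. The *individual size constraint* allows $B_i$ elements with label $i$, and in this case we write $B=\sum_iB_i$. They obtained ratios $1/2$ and $1/3$ with almost linearly many evaluations, and asked whether $1/3$ can be improved.

Their algorithms are sequential. A *round* is a batch of evaluations that are all specified before any of them is answered. Greedy selection uses $B$ rounds, and $B$ may be as large as $n$.

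**Our contributions:** We improve the number of rounds and the ratios simultaneously. The table treats $\epsilon$ and the failure probability as constants.

| | [12] | This paper |
|---|---|---|
| Rounds | $B$ | $O(\log(kn))$ |
| Total size | $1/2$ | $\min\{1-\frac1{\mathrm e},\frac k{2k-1}\}-\epsilon$ (Theorem 3.1) |
| Individual size | $1/3$ | $\frac38$ (Theorem 4.1) |
| Individual size, all $B_i\ge b$ | $1/3$ | $\frac12-\frac{2+\ln b}{2b}-\epsilon$ (Theorem 4.2) |
| Individual size, $k$ fixed | $1/3$ | $\frac12-\epsilon$ (Theorem 4.3) |

The first three theorems use $O(kn\log(kn))$ evaluations, and the last uses $n(\log n)^{O(1)}$. These bounds count evaluations only. The computation between rounds takes polynomial time.

The algorithms apply multiplicative updates to triples consisting of an element, a label, and a guessed marginal gain. Truncating gains at the guessed values makes logarithmically many updates sufficient. It also bounds the loss from conflicts when we round a fractional solution.

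**Related work:** Nie *et al.* [11] obtained $1/2-\epsilon$ and $1/3-\epsilon$ by fast sequential threshold algorithms. Zhou, Huang, and Wang [15] developed multilinear methods for matroid and knapsack constraints. Logarithmically many rounds were known to suffice for $k=1$ [2, 7]. We know of no such result for general $k$.

With polynomially many evaluations, no constant ratio above $1-1/\mathrm e$ is possible [10], and any constant ratio requires $\Omega(\log n/\log\log n)$ rounds [3]. Both bounds extend to every $k$ by considering functions that depend only on the first set. Chen [6], sharpening [9], ruled out ratios above $k/(2k-1)$ for fixed $k\ge2$, even without constraints. Thus the ratio in Theorem 3.1 is optimal, and the constant $1/2$ in Theorems 4.2 and 4.3 is optimal as $k$ grows.

The closest methods are those of Soma [13] and Aggarwal [1]. They combine online linear optimization with label distributions computed without evaluating the objective, for unconstrained problems and label-independent constraints respectively. We adopt this pattern, which also resembles the approximate-or-separate method of [4]. We add the truncation and the rounding schemes. Lemma 2.1 is the replacement argument of [9, 12, 14]. The Markov chain of Section 4.1 is inspired by the Poisson process of [8] for a single matroid.

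**Organization:** Section 2 proves two comparison inequalities. Section 3 gives the main algorithm and applies it to the total size constraint. Section 4 treats individual size constraints, with proofs in Appendix A. Section 5 concludes.

## 2 Preliminaries

We write a solution as a vector $\boldsymbol s\in\{0,1,\dots,k\}^V$, where $0$ means unlabeled. We write $\boldsymbol s\preceq\boldsymbol s'$ if $\boldsymbol s'$ agrees with $\boldsymbol s$ on $\mathrm{supp}(\boldsymbol s)$. For $e\notin\mathrm{supp}(\boldsymbol s)$, let $\Delta_{e,i}f(\boldsymbol s)$ be the gain from giving $e$ label $i$. By [14], $f$ is monotone $k$-submodular exactly when
$$\Delta_{e,i}f(\boldsymbol s)\ge\Delta_{e,i}f(\boldsymbol s')\ge0\qquad(\boldsymbol s\preceq\boldsymbol s',\ e\notin\mathrm{supp}(\boldsymbol s'),\ i\in[k]).$$
Throughout, $f$ is nonnegative and has this property. We may assume that $f(\boldsymbol 0)=0$, by subtracting a constant, and that all budgets lie in $[n]$. The optimal value is denoted by $\mathrm{OPT}$.

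An *ordered vector* $T$ is a vector with a linear order on its support. Let $T_{<e}$ be its restriction to the elements preceding $e$, and let $T_{<e}=T$ if $e\notin\mathrm{supp}(T)$. Define
$$d_T(e,i)=\begin{cases}0&\text{if }T(e)=i,\\ \Delta_{e,i}f(T_{<e})&\text{otherwise.}\end{cases}$$

**Lemma 2.1.** *Every vector $\boldsymbol o$ and ordered vector $T$ satisfy $f(\boldsymbol o)\le f(T)+\sum_{e\in\mathrm{supp}(\boldsymbol o)}d_T(e,\boldsymbol o(e))$.*

*Proof.* Overwrite $\boldsymbol o$ with the nonzero coordinates of $T$, one at a time and in order. If $\boldsymbol o(e)\in\{0,T(e)\}$, the step at $e$ loses nothing. Otherwise, first erase the label of $e$. The resulting vector extends $T_{<e}$, so this loses at most $d_T(e,\boldsymbol o(e))$. Assigning $T(e)$ then loses nothing.

The final vector extends $T$. Its value exceeds $f(T)$ by at most the sum of $d_T(e,\boldsymbol o(e))$ over $e\in\mathrm{supp}(\boldsymbol o)\setminus\mathrm{supp}(T)$. $\square$

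**Lemma 2.2.** *Order the support of $\boldsymbol o$ arbitrarily, and let $0\le w_e\le\Delta_{e,\boldsymbol o(e)}f(\boldsymbol o_{<e})$ for $e\in\mathrm{supp}(\boldsymbol o)$. Then every ordered vector $T$ satisfies*
$$\sum_ew_e\le f(T)+\sum_e\min\{w_e,d_T(e,\boldsymbol o(e))\}.$$

*Proof.* Let $A=\{e: d_T(e,\boldsymbol o(e))<w_e\}$. By diminishing returns, the restriction of $\boldsymbol o$ to $A$ has value at least $\sum_{e\in A}w_e$. Apply Lemma 2.1 to this restriction, and add $\sum_{e\notin A}w_e$ to both sides. $\square$

## 3 Maximizing $k$-submodular Functions with the Total Size Constraint

In this section the constraint is $|\mathrm{supp}(\boldsymbol s)|\le B$. Let $0<\epsilon,\delta\le1/2$.

**Theorem 3.1.** *A $(\min\{1-1/\mathrm e,\,k/(2k-1)\}-\epsilon)$-approximate solution can be found with probability at least $1-\delta$ using*
$$O\Big(\frac1{\epsilon^2}\log\frac{kn}\epsilon\Big)\text{ rounds}\quad\text{and}\quad O\Big(\frac{kn}{\epsilon^3}\log\frac{kn}\epsilon\log\frac1\delta\Big)\text{ evaluations.}\tag{1}$$

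### 3.1 A multiplicative update algorithm

This subsection applies to both constraints. Let $P$ consist of the $x\in\mathbb R_+^{V\times[k]}$ that satisfy $\sum_ix_{e,i}\le1$ for every $e$, together with the relevant budget inequalities: $\sum_{e,i}x_{e,i}\le B$, or $\sum_ex_{e,i}\le B_i$ for every $i$.

Let $C\ge1$ and $\eta\in[0,1]$. A *$(C,\eta)$-scheme* takes $x\in P$ and, without evaluating $f$, returns a random feasible vector $\boldsymbol s$ and a random ordered vector $T$. For every $f$ and all $w_{e,i}\ge0$, it must satisfy
$$\mathbf E\sum_{e,i}x_{e,i}\min\{w_{e,i},d_T(e,i)\}\le\mathbf E[Cf(\boldsymbol s)-f(T)]+\eta\sum_{e,i}x_{e,i}w_{e,i}.\tag{2}$$

Let $M=\max_{e,i}\Delta_{e,i}f(\boldsymbol 0)\le\mathrm{OPT}$. We may assume $M>0$. Put
$$\mathcal W=\{(1-\epsilon)^\ell M:\ell=0,1,\dots\}\cap[\epsilon M/(2n),M],\qquad N=kn|\mathcal W|.$$
Let $Q$ be the set of nonnegative vectors $z$, indexed by $V\times[k]\times\mathcal W$, whose sums over the last index lie in $P$. We use the weighted relative entropy
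$$D(y\|z)=\sum_{e,i,w}w\Big(y_{e,i,w}\ln\frac{y_{e,i,w}}{z_{e,i,w}}-y_{e,i,w}+z_{e,i,w}\Big)\ge0.$$

---
**Algorithm 1** Truncated-Updates

**Input:** $f$, the budgets, $\epsilon$, and a $(C,\eta)$-scheme.
**Output:** a feasible vector.

1. Compute $M$, and set every coordinate of $z$ to $1/N$.
2. Repeat $R=\lceil(1+\ln N)/\epsilon^2\rceil$ times:
   - Apply the scheme to $x_{e,i}=\sum_wz_{e,i,w}$, obtaining $(\boldsymbol s,T)$.
   - In one round, compute $f(\boldsymbol s)$ and all $d_T(e,i)$.
   - Set $u_{e,i,w}=\min\{1,d_T(e,i)/w\}-\eta$ and $z'=z(1+\epsilon u)$ coordinatewise.
   - Set $z\leftarrow\arg\min_{y\in Q}D(y\|z')$.
3. Return the best $\boldsymbol s$.

---

**Lemma 3.2.** *Given a $(C,\eta)$-scheme, a $(\frac{1-\eta}C-\epsilon)$-approximate solution can be found with probability at least $1-\delta$ within the bounds (1).*

*Proof.* Order an optimal solution $\boldsymbol o$. Its gains $\Delta_{e,\boldsymbol o(e)}f(\boldsymbol o_{<e})$ are at most $M$ and sum to $\mathrm{OPT}$. Round each gain that is at least $\epsilon M/n$ down to $w_e\in\mathcal W$, and set $w_e=0$ for the others. Then $w^*=\sum_ew_e$ lies between $(1-2\epsilon)\mathrm{OPT}$ and $\mathrm{OPT}$.

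Let $z^*\in Q$ be the indicator of the triples $(e,\boldsymbol o(e),w_e)$ with $w_e>0$. Initially,
$$D(z^*\|z)\le w^*\ln N+M\le(1+\ln N)\mathrm{OPT}.$$
By the Pythagorean inequality for Bregman projections, projecting onto $Q$ does not increase the divergence from $z^*$. Also, $\ln(1+\epsilon u)\ge\epsilon u-\epsilon^2$ for $|u|\le1$. Hence one iteration increases $D(z^*\|z)$ by at most
$$\epsilon\sum wzu-\epsilon\sum wz^*u+\epsilon^2w^*,$$
where the sums run over all triples.

Lemma 2.2 gives $\sum wz^*u\ge(1-\eta)w^*-f(T)$. Let $\bar w_{e,i}$ be the mean of $w$ under the weights $z_{e,i,w}$. Concavity of the minimum gives
$$\sum wzu\le\sum_{e,i}x_{e,i}\big(\min\{\bar w_{e,i},d_T(e,i)\}-\eta\bar w_{e,i}\big).$$
By (2), the expected increase, conditioned on earlier iterations, is therefore at most
$$\epsilon\big(C\,\mathbf Ef(\boldsymbol s)-(1-\eta-\epsilon)w^*\big).\tag{3}$$

Sum over the $R$ iterations and use $D\ge0$. The output has expected value at least $(\frac{1-\eta}C-4\epsilon)\mathrm{OPT}$. Since it never exceeds $\mathrm{OPT}$, it is at least $(\frac{1-\eta}C-5\epsilon)\mathrm{OPT}$ with probability at least $\epsilon$. Run $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ copies in parallel and rescale $\epsilon$. Each iteration of each copy uses $O(kn)$ evaluations, which gives (1). $\square$

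The projection is a convex program of polynomial size, and an approximate solution suffices. If $\hat z\in Q$ is within $\epsilon^2/N$ of the exact projection in every coordinate, use $(1-\epsilon^2)\hat z+\epsilon^2\boldsymbol 1/N$. This point dominates $1-\epsilon^2$ times the exact projection, and it adds only $O(\epsilon^2)\mathrm{OPT}$ to (3).

### 3.2 A rounding scheme

*Proof of Theorem 3.1.* By Lemma 3.2, it suffices to construct a $(C,0)$-scheme for each $C>\max\{\mathrm e/(\mathrm e-1),\,2-1/k\}$.

Elements arrive independently during $[0,1]$, and some never arrive. Fix $e$, and abbreviate $x_i=x_{e,i}$, $\sigma=\sum_ix_i$, and $u=1-t$. If $\sigma=0$, then $e$ never arrives. Otherwise its hazard rate at time $t$, and its label distribution upon arrival at that time, are
$$h(t)=\frac{\sigma}{C-u-(1-1/k)\sigma u},\qquad p_i(t)\propto\frac{x_i}{C-u+ux_i}.$$
By Jensen's inequality, the normalizing sum is at most $\sigma/(C-u+u\sigma/k)=1/(u+1/h)$. Consequently
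$$x_i\big(u(1-p_i)+1/h\big)\le(C-u)p_i.\tag{4}$$
Let $a_e(t)$ be the probability that $e$ arrives by time $t$, so that $a_e'=h(1-a_e)$.

Let $U$ be the vector of all arrivals, ordered by time. Let $T$ be its part before an independent uniform time $\theta\in[0,1]$. Let $m(t)$ be the expected gain of $(e,i)$ with respect to the other elements that arrive before $t$. Distinguishing whether $e$ arrives before $\theta$, we get
$$\mathbf Ed_T(e,i)=\int_0^1\big(u(1-p_i)a_e'+1-a_e\big)m\,dt.$$
When $\mathbf E[Cf(U)-f(T)]$ is expanded into marginal gains, the pair $(e,i)$ contributes $\int_0^1(C-u)p_ia_e'm\,dt$. Multiplying (4) by $a_e'm$ and integrating therefore proves (2), with $U$ in place of $\boldsymbol s$.

We next show that $a_e(1)\le\sigma$. We may assume $\sigma<1$. Put $c=C-1$ and $L=-\ln(1-\sigma)$. Replacing $1-1/k$ by $c$ increases $h$. Since $c>1/2$, $\ln(C/c)\le1$, and $L\ge2\sigma/(2-\sigma)$, we have
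$$\int_0^1h\,dt\le\frac\sigma{1+c\sigma}\ln\frac C{c(1-\sigma)}\le\frac{\sigma(1+L)}{1+\sigma/2}\le L.$$
This proves the claim, so $\sum_ea_e(1)\le B$.

Finally, as in [15], draw a label for every element from its distribution conditioned on arrival. With these labels fixed, $f$ is a submodular set function. Given marginals that sum to at most $B$, randomized pipage rounding [5] produces a set of size at most $B$ without evaluating the function. Its expected value is at least that of independent sampling with those marginals. Applied to $(a_e(1))_e$, it gives a feasible $\boldsymbol s$ with $\mathbf Ef(\boldsymbol s)\ge\mathbf Ef(U)$. $\square$

## 4 Maximizing $k$-submodular Functions with the Individual Size Constraint

We now allow at most $B_i$ elements with label $i$.

### 4.1 A $3/8$-approximation algorithm

**Theorem 4.1.** *For every $k$ and all budgets, a $3/8$-approximate solution can be found with probability at least $1-\delta$ using $O(\log(kn))$ rounds and $O(kn\log(kn)\log(1/\delta))$ evaluations.*

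Give label $i$ exactly $B_i$ *slots*. For $x\in P$ and a slot $j$ of label $i$, define
$$\xi_{ej}=\frac{x_{e,i}}{B_i},\qquad y_{ej}=\frac{24\xi_{ej}}{40+21\xi_{ej}},\qquad\pi_e=1-\sum_jy_{ej},\qquad\rho_{ej}=\frac{y_{ej}}{\pi_e}.$$
All row and column sums of $\xi$ are at most $1$. Since $y_{ej}\le\frac35\xi_{ej}$, we have $\pi_e\ge\frac25$ and $\rho_{ej}\le\frac32\xi_{ej}$.

The scheme simulates a continuous-time Markov chain. Each element is *free*, *idle*, or the *holder* of one slot. In a given state, put $L_j=\sum_{e\text{ free}}\rho_{ej}$ and $g_j=1/\max\{1,L_j\}$.

---
**Algorithm 2** Slot-Rounding

**Input:** $x\in P$.
**Output:** a feasible vector $\boldsymbol s$ and an ordered vector $T$.

1. Let $\Lambda=10^5$. Independently draw $t$ uniformly from $[0,\Lambda]$, and $\theta\in(0,1]$ with density proportional to $\theta^4\mathrm e^{3\theta}$. Put $a=\ln(1/\theta)$.
2. Start with all elements idle, and run the following transitions until time $t+a$.
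   - A free element $e$ requests slot $j$ at rate $\rho_{ej}$. With probability $g_j$, computed just before the request, it becomes the holder and any previous holder becomes free. Otherwise $e$ becomes idle.
   - The holder of $j$ also becomes free spontaneously, at rate $\max\{0,1-L_j\}$.
   - An idle element becomes free at rate $1$.
3. Let $\boldsymbol s$ give each final holder the label of its slot, and order the holders by their latest requests. Let $T$ be the prefix of holders whose latest request preceded time $t$.

---

Every holder leaves at total rate exactly $1$, whatever the state. This makes the survival of different holders independent. Appendix A.1 uses this fact to show that Algorithm 2 is a $(C,\eta)$-scheme with $(1-\eta)/C>0.3751$.

### 4.2 Approaching the ratio $1/2$

When the budgets are large, independent proposals are rarely rejected.

**Theorem 4.2.** *If $B_i\ge b\ge4$ for every $i$, a $(\frac12-\frac{2+\ln b}{2b}-\epsilon)$-approximate solution can be found with probability at least $1-\delta$ within the bounds (1).*

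For fixed $k$, the small budgets have a bounded sum and can be handled by branching.

**Theorem 4.3.** *Fix $k$, $\epsilon$, and $\delta$. For all budgets, a $(\frac12-\epsilon)$-approximate solution can be found with probability at least $1-\delta$ using $O(\log n)$ rounds and $n(\log n)^{O(1)}$ evaluations. The exponent depends on $k$ and $\epsilon$.*

The proofs are in Appendices A.2 and A.3.

## 5 Conclusions

Under both size constraints, logarithmically many rounds and almost linearly many evaluations suffice to exceed the greedy guarantees. For the total size constraint they suffice for the optimal ratio. We have not determined the best ratio for individual size constraints when $k$ is unbounded and some budgets are small. It lies between $3/8$ and $1/2$.

## A Proofs from Section 4

### A.1 Proof of Theorem 4.1

Define $C$ by
$$\frac1C=3\int_0^1u^4\mathrm e^{3(u-1)}du=\frac{11-8\mathrm e^{-3}}{27}>0.39265.$$

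**Lemma A.1.** *Let $m:[0,1]\to\mathbb R_+$ be continuous and nonincreasing. Put $I(u)=\int_0^um$ and $H=\mathbf E[\frac45I(\theta)/\theta+\frac15m(\theta)]$. For $\xi,g\in[0,1]$ and $y=24\xi/(40+21\xi)$,*
$$\xi H\le yg\big(CI(1)-(1-\xi)\mathbf EI(\theta)\big)+(1-g)\xi m(0).$$

*Proof.* Put $G=CI(1)-\mathbf EI(\theta)$. Integrating the derivative of $u^4\mathrm e^{3u}I(u)$ over $[0,1]$ gives $H=\frac35G$. The case $m\equiv1$ shows that $\mathbf E\theta=C-\frac53>\frac78$.

By concavity, $\mathbf EI(\theta)\ge I(1)\mathbf E\theta$. Hence $G\le\frac53I(1)$ and $\mathbf EI(\theta)\ge\frac{21}{40}G$. It follows that
$$y\big(G+\xi\mathbf EI(\theta)\big)\ge y\big(1+\tfrac{21}{40}\xi\big)G=\xi H.$$
Combine this inequality, with weight $g$, and $\xi H\le\xi m(0)$, with weight $1-g$. $\square$

**Lemma A.2.** *Let $X_e$ indicate that $e$ is free. At every fixed time, $\mathbf E[X_e(1-g_j)]\le0.0442\,\pi_e$.*

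*Proof.* Let $p_A$ be the probability that all elements of $A$ are free. A free element $e$ makes requests at total rate $1/\pi_e-1$, and only one element stops being free in any transition. A non-free element becomes free at rate $1$. Thus
$$p_A'\le\sum_{e\in A}\big(p_{A\setminus\{e\}}-p_A/\pi_e\big).$$
Initially $p_A=0$ for $A\ne\emptyset$. Induction on $|A|$ now gives $p_A\le\prod_{e\in A}\pi_e$ at all times.

We claim that every element–slot pair satisfies, with subscripts omitted,
$$7\rho\le6.25\xi+0.7,\qquad1+\pi(\mathrm e^{7\rho}-1)\le\mathrm e^{6.25\xi}.\tag{5}$$
Since $\pi\ge\frac25+\frac35\xi-y$, the first inequality follows, after clearing denominators, from
$$11.2-62.12\xi+61.32\xi^2+78.75\xi^3\ge0.$$
As $\xi(\xi-0.3)^2\ge0$, this polynomial is at least $11.2-69.21\xi+108.57\xi^2$, which has negative discriminant.

For the second inequality, let $\Phi(u)=(\mathrm e^u-1)/u$ with $\Phi(0)=1$. This function is increasing and satisfies
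$$(\ln\Phi)''=u^{-2}-(2\sinh(u/2))^{-2}\le1/12.$$
The last bound holds because the Taylor coefficients of $(\sinh v/v)^2$ are at most those of $(1-v^2/3)^{-1}$. Hence $\Phi(u+v)\le\Phi(u)\Phi(v)\mathrm e^{uv/12}$ for $u,v\ge0$. We also have $\Phi(0.7)<1.45$, and $\mathrm e^{0.365\xi}\le1+21\xi/40$ on $[0,1]$. Therefore
$$\pi(\mathrm e^{7\rho}-1)=7y\Phi(7\rho)\le4.2\cdot1.45\,\xi\,\Phi(6.25\xi)\le\mathrm e^{6.25\xi}-1,$$
which proves (5).

The expansion of $\mathrm e^{7L_j}=\prod_{e'}(1+(\mathrm e^{7\rho_{e'j}}-1)X_{e'})$ has nonnegative coefficients. The bound on $p_A$, together with (5) and $\sum_{e'}\xi_{e'j}\le1$, gives
$$\mathbf E[X_e\mathrm e^{7L_j}]\le\pi_e\mathrm e^{7\rho_{ej}}\prod_{e'\ne e}\big(1+\pi_{e'}(\mathrm e^{7\rho_{e'j}}-1)\big)\le\pi_e\mathrm e^{6.95}.$$
Finally, $u\mathrm e^{-7u}/(1+u)$ attains its maximum over $u\ge0$ when $7u(1+u)=1$, and this maximum is below $0.0464$. Thus $1-g_j\le0.0464\,\mathrm e^{7(L_j-1)}$. The lemma follows from $0.0464\,\mathrm e^{-0.05}<0.0442$. $\square$

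*Proof of Theorem 4.1.* The holder of $j$ becomes free at total rate $L_jg_j+\max\{0,1-L_j\}=1$, as does every idle element. No transition frees two elements. Hence, starting from any state, *the non-free elements first become free after independent exponential times of mean $1$.*

Fix an element $e$ and a slot $j$ of label $i$. Write $\xi,y,\rho$ for their parameters, and put $w=w_{e,i}$. A *$u$-sample* keeps each labeled element independently with probability $u$. In a state where $e$ is free, define
$$m(u)=\mathbf E\min\{w,\Delta_{e,i}f(Z_u)\},\qquad I(u)=\int_0^um,$$
where $Z_u$ is a $u$-sample of the holders of slots other than $j$. Then $m$ is a nonincreasing polynomial on $[0,1]$, bounded by $w$. Define $m_{j'}$ in the same way, but omit the holder of $j'$ as well. Differentiating the sampling probabilities gives
$$m_{j'}\ge m,\qquad\sum_{j'}\big(m_{j'}(u)-m(u)\big)=-um'(u).\tag{6}$$
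For a function $Y$ of the state, let $\langle Y\rangle$ be the average of $\mathbf E[X_eY]$ over the times in $[0,\Lambda]$. We bound both sides of (2) for fixed $\theta$.

*The right side.* Since $T$ is a prefix of $\boldsymbol s$, the quantity $Cf(\boldsymbol s)-f(T)$ is a weighted sum of the successive marginal gains in $\boldsymbol s$. The weights are $C-1$ inside $T$ and $C$ outside. We obtain a lower bound by truncating the gains and keeping only requests made during $[0,\Lambda]$.

Suppose that $e$ obtains $j$ at time $v$, and let $\beta=t+a-v\ge0$. It keeps the slot until $t+a$ with probability $\mathrm e^{-\beta}$. Independently, its surviving predecessors form an $\mathrm e^{-\beta}$-sample of the other holders at time $v$. This request therefore contributes at least
$$(C-\mathbf 1[\beta>a])\,\mathrm e^{-\beta}m(\mathrm e^{-\beta}).$$
The integral over all $\beta\ge0$ is $CI(1)-I(\theta)$. For each $\beta$, the restriction $t\in[0,\Lambda]$ excludes a set of times $v\in[0,\Lambda]$ of measure at most $|a-\beta|$. So the total contribution of $(e,j)$ is at least
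$$\big\langle\rho g_j(CI(1)-I(\theta))\big\rangle-\rho Cw(a+1)/\Lambda.\tag{7}$$
The density of $\theta$ is increasing, so $\mathbf Ea\le1$. The subtracted term therefore has expectation at most $8\xi w/\Lambda$.

*The left side.* We bound $\mathbf E\min\{w,d_T(e,i)\}$ according to the status of $e$ at time $t$.

- Suppose that $e$ has been idle since time $0$. This has probability at most $1/\Lambda$.
- Suppose that $e$ is free. Then $T$ is a $\theta$-sample of the current holders, so the conditional expectation is at most $m(\theta)$.
- Suppose that $e$ requested a slot $j'$ at time $t-\beta$ and has not been free since. Given the request, this has probability $\mathrm e^{-\beta}$. Independently, $T_{<e}$ contains a $\theta\mathrm e^{-\beta}$-sample of the other holders just after the request. Integrating over $\beta\ge0$ bounds the contribution of this request by $\theta^{-1}\int_0^\theta m_{j'}$. If $j'=j$ and the request was granted, then $d_T(e,i)=0$ unless $e$ is freed during $[t,t+a]$. In that case the bound improves by a factor of $1-\theta$.

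Let $y^*=\max_{j'}y_{ej'}$ and $\gamma=1-\pi_e+y^*$. We add the three cases, using (6) and $\int_0^\theta(-um')\,du=I(\theta)-\theta m(\theta)$. This gives
$$\mathbf E\min\{w,d_T(e,i)\}\le\frac1{\pi_e}\Big\langle\gamma\frac{I(\theta)}\theta+(1-\gamma)m(\theta)-yg_jI(\theta)\Big\rangle+\frac w\Lambda.\tag{8}$$
With $\zeta=\max_{j'}\xi_{ej'}$, we have
$$\gamma\le\frac35(1-\zeta)+\frac{48\zeta}{40+21\zeta}\le\frac45,$$
because $63\zeta^2-99\zeta+40>0$. Since $I(\theta)/\theta\ge m(\theta)$, we may replace $\gamma$ by $4/5$ in (8).

Now multiply (8) by $\xi$, subtract (7), and average over $\theta$, which is independent of the chain. By Lemmas A.1 and A.2, the result is at most
$$\xi w\Big(\frac{\langle1-g_j\rangle}{\pi_e}+\frac9\Lambda\Big)\le0.0445\,\xi w.$$
Summing over $(e,j)$ proves (2) with $\eta=0.0445$. As $(1-\eta)/C>0.3751$, Lemma 3.2 with $\epsilon=10^{-4}$ completes the proof. $\square$

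### A.2 Proof of Theorem 4.2

Put $\lambda=\sqrt{(\ln b)/b}$ and $C=2/(1-\lambda^2)$. Each element $e$ independently draws a uniform time $t_e\in[0,1]$. If $t_e\le1-\lambda$, it proposes label $i$ with probability $x_{e,i}$, and nothing with the remaining probability. Accept the proposals in time order whenever their budgets permit, obtaining $\boldsymbol s$.

Let $T$ be the part accepted before an independent time $\theta$ with distribution function
$$F(t)=(C/2-1)\big((1-t)^{-2}-1\big),\qquad0\le t\le1-\lambda.$$
On this interval, the density of $\min\{t_e,\theta\}$ is
$$\kappa=1-F+(1-t)F'=C-1+F\le C.$$

*Proof of Theorem 4.2.* Fix $(e,i)$ and put $w=w_{e,i}$. Let $\boldsymbol s_t^{-e}$ be the vector accepted before time $t$ when the proposal of $e$ is deleted. Let $m(t)=\mathbf E\min\{w,\Delta_{e,i}f(\boldsymbol s_t^{-e})\}$. Since $T_{<e}\succeq\boldsymbol s^{-e}_{\min\{t_e,\theta\}}$,
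$$\mathbf E\min\{w,d_T(e,i)\}\le\int\kappa m.\tag{9}$$

In $Cf(\boldsymbol s)-f(T)$, a gain accepted at time $t$ has expected weight $C-(1-F(t))=\kappa(t)$. The proposal $(e,i)$ is rejected only if at least $B_i$ other elements proposed $i$ earlier. Their expected number is at most $tB_i$. By the Chernoff bound, the rejection probability is at most
$$(t\mathrm e^{1-t})^{B_i}\le\mathrm e^{-b(1-t)^2/2}.$$
The integral of this bound over $[0,1-\lambda]$ is at most $\mathrm e^{-b\lambda^2/2}/(b\lambda)\le1/b$. So the contribution of $(e,i)$ to $\mathbf E[Cf(\boldsymbol s)-f(T)]$ is at least
$$x_{e,i}\Big(\int\kappa m-Cw/b\Big).\tag{10}$$
We have obtained a $(C,C/b)$-scheme. Apply Lemma 3.2, noting that $1/C-1/b=\frac12-\frac{2+\ln b}{2b}$. $\square$

### A.3 Proof of Theorem 4.3

Assume $\epsilon\le1/20$, and choose $b\ge4$ with $(2+\ln b)/(2b)\le\epsilon$. Keep $\lambda,C,\kappa$ from Appendix A.2. Call label $i$ *small* if $B_i<b$, and *large* otherwise. The small labels have at most $r=kb$ slots in total. Put $\mu=\min\{\epsilon/r,\lambda\epsilon^2\}$.

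**Lemma A.3.** *There is a $(C,C/b+4\epsilon)$-scheme for the points $x\in P$ that satisfy $x_{e,i}\le\mu$ for all $e$ and all small $i$.*

*Proof.* Elements propose large labels as in Appendix A.2. Independently, each slot of a small label $i$ draws a uniform time in $[0,1]$ and picks at most one element, choosing $e$ with probability $x_{e,i}/B_i$. A picked element withdraws its own proposal. If exactly one slot picked it and that slot's time is at most $1-\lambda$, it proposes the slot's label at that time instead. Such proposals always fit their budgets. Define $\boldsymbol s,T,m$ as before.

A fixed element is picked with probability at most $r\mu\le\epsilon$. So (9) holds with an additional error of $\epsilon w$. For large $i$, (10) holds with an additional error of $\epsilon x_{e,i}w$.

Now let $i$ be small. For each of its slots $j$, define $m_j$ like $m$, but with slot $j$ deleted as well. The event that $j$ picks $e$ contributes at least $(x_{e,i}/B_i)(\int\kappa m_j-\epsilon w)$ to $\mathbf E[Cf(\boldsymbol s)-f(T)]$. It remains to show that $m\le m_j+2\epsilon w$.

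Slot $j$ picks the same element as another slot with probability at most $\epsilon$. Outside this event, it adds at most one accepted proposal and withdraws at most one large proposal. The addition can only lower the gain of $(e,i)$.

To account for the withdrawal, let $A_{e'}$ be the event that $e'$ originally made no large proposal. These events are independent, and each has probability at least $\lambda$. The law of the large proposals after this withdrawal has density
$$1+\sum_{e'\ne e}\frac{x_{e',i}}{B_i}\Big(\frac{\mathbf 1[A_{e'}]}{\Pr[A_{e'}]}-1\Big)$$
with respect to their original law. This density has variance at most $\mu/\lambda\le\epsilon^2$, so the two laws are within total variation distance $\epsilon$. Truncated gains lie in $[0,w]$, and hence $m\le m_j+2\epsilon w$. $\square$

*Proof of Theorem 4.3.* We modify Algorithm 1. At the start of each iteration, *record* every pair $(e,i)$ with $i$ small and $x_{e,i}>\mu$, and permanently set its coordinates in $z$ to zero. At most $r/\mu$ pairs are recorded per iteration. Then apply the scheme of Lemma A.3, for which $(1-\eta)/C\ge\frac12-3\epsilon$.

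Fix an optimum $\boldsymbol o$. As long as no pair of $\boldsymbol o$ is recorded, zeroing coordinates can only decrease $D(z^*\|z)$, so (3) remains valid. If a pair of $\boldsymbol o$ is recorded, freeze $D$ in the analysis just before the zeroing, and credit that iteration and all later ones with value $\mathrm{OPT}$. This preserves (3).

The proof of Lemma 3.2 now gives the following. With probability at least $1-\delta/(r+1)$, one of a constant number of parallel runs either finds a $(\frac12-8\epsilon)$-approximation or records a pair of $\boldsymbol o$. Together these runs record $O(\log n)$ pairs.

For every recorded pair $(e,i)$, in parallel, fix that pair and recurse on the marginal function on $V\setminus\{e\}$. Reduce $B_i$ by one, and delete the label if its budget reaches zero. Return the best solution found. If the fixed pair belongs to $\boldsymbol o$, an approximation for the residual instance yields at least the same ratio for the original instance.

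Every branch consumes a small slot, so the depth is at most $r$. A union bound along a branch that follows $\boldsymbol o$ gives success probability at least $1-\delta$. There are $O(\log n)^r$ instances, arranged in at most $r+1$ parallel levels, and each uses $O(\log n)$ rounds and $O(n\log n)$ evaluations. Rescaling $\epsilon$ completes the proof. $\square$
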